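\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Cb}{\mathbb C}
\newcommand{\K}{\mathbb K}
\newcommand{\G}{\mathbb G}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Paving of restricted isometry constants]{Paving of restricted isometry constants and local recovery with a fixed sensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A signal that is too dense for a given sensor can be cut into coordinate blocks, measured block by block, recovered locally and fused. We ask how many blocks are needed for the sensor to be a restricted isometry on each of them.

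Let a matrix have $N$ unit columns and restricted isometry constant $\Delta\le n$ at order $nk$, where $k\le N$. We prove that its columns can be split into $n$ blocks whose constants at order $k$ are at most $C\log^C(eN/k)\min\{\Delta,\sqrt\Delta\}/\sqrt n$. The dimension enters only through $N/k$, so the statement extends the Kadison--Singer paving theorem from operator norms to restricted isometry constants. Up to a power of $\log(eN/k)$, it characterizes the sensors with unit columns that have the partial restricted isometry property on some fusion frame of $n$ coordinate subspaces. An example with small $\Delta$ shows that a power of the logarithm must appear in the paving bound. The proof gives existence, not an efficient construction.
\end{abstract}

\maketitle

\noindent{\bf Keywords} Compressed sensing; Fusion frame; Restricted isometry; Paving

\section{Problem statement}

A sensor $A\in\K^{m\times N}$, with $\K=\R$ or $\Cb$, cannot recover all $s$-sparse vectors when $s>m$. Aceska, Bouchot and Li \cite{ABL} propose to keep the sensor and use $n$ copies of it, each observing one subspace of a fusion frame. For a partition $\Omega_1,\dots,\Omega_n$ of $[N]=\{1,\dots,N\}$ with coordinate projections $P_i$, the data are $y^{(i)}=AP_ix+e^{(i)}$ with $\|e^{(i)}\|_2\le\eta_i$. The estimate is
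\begin{equation}\label{eq:alg}
\widehat x=\sum_{i=1}^n\widehat x^{(i)},\qquad
\widehat x^{(i)}\in\operatorname{argmin}\big\{\|z\|_1:\ \operatorname{supp}z\subset\Omega_i,\ \|Az-y^{(i)}\|_2\le\eta_i\big\}.
\end{equation}

Write $A_S$ for the submatrix with columns in $S$, write $\|\cdot\|$ for the operator norm, and set
\[
\delta_s(A)=\max_{|S|\le s}\|A_S^*A_S-I\|,\qquad \beta_s(A)=\max_{|S|\le s}\|A_S\|^2 .
\]
We allow $s>N$ and $\delta_s(A)>1$. The scheme \eqref{eq:alg} is stable on locally sparse signals under the \emph{partial restricted isometry property} (P-RIP) of \cite{ABL}, which asks that every $\delta_k(A_{\Omega_i})$ be small.

In \cite{ABL} this property is verified for subgaussian sensors, which are restricted isometries before any splitting. The motivation for the scheme, however, is a poor sensor that is imposed from outside. This paper studies the resulting design question. Given $A$ and $k$, how large must $n$ be for some choice of the sets $\Omega_i$ to give the P-RIP?

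\subsection{Examples}

\subsubsection{Dense signals}
For $k=N$, every $A_{\Omega_i}$ must be a near isometry on all vectors. This is a form of the Kadison--Singer problem. By \cite{MSS,BCMS}, for unit columns and a fixed accuracy the answer is $n\asymp\|A\|^2$. Each block then has at most $m$ columns, so that $nm\ge N$ and nothing is compressed.

\subsubsection{Sparse signals}
Let $A$ consist of $r\ge2$ copies of a matrix $A'$ with unit columns and small $\delta_k(A')$. Then $\delta_2(A)=1$, yet $r$ blocks suffice, however large $\|A\|$ is. The blocks may have large kernels, so an estimate of $\|A_{\Omega_i}^*A_{\Omega_i}-I\|$ cannot detect that they are good. In this example the right partition is visible. A general sensor offers no such structure.

\subsection{Contributions}

Throughout, $C$ denotes an absolute constant that may change from line to line. Partitions may have empty parts.

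\begin{theorem}\label{thm:main}
Let $A\in\K^{m\times N}$ have unit columns. Let $1\le k\le N$ and $n\ge1$ be integers, and assume that $\Delta:=\delta_{nk}(A)\le n$. Then $[N]$ has a partition $\Omega_1,\dots,\Omega_n$ such that
\begin{equation}\label{eq:main}
\max_i\delta_k(A_{\Omega_i})\le C\log^C\!\Big(\frac{eN}{k}\Big)\,\frac{\min\{\Delta,\sqrt\Delta\}}{\sqrt n}.
\end{equation}
\end{theorem}

No randomness or incoherence of $A$ is assumed. For $k=N$ this is the paving theorem, with its optimal order $n^{-1/2}$. The new range is $nk\le N$. In Section~\ref{sec:ex} we show that the logarithmic factor cannot be replaced by $o(\log^{1/8}(eN/k))$.

The theorem answers the design question up to a factor of this kind.

\begin{cor}\label{cor:prip}
Let $A$ have $N$ unit columns, let $1\le k\le N$, and let $0<\delta<1$.
\begin{enumerate}
\item[(a)] If $n\ge C\delta^{-2}\log^C(eN/k)\,\beta_{nk}(A)$, then some partition into $n$ sets satisfies $\delta_k(A_{\Omega_i})\le\delta$ for all $i$.
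\item[(b)] If $\Omega_1,\dots,\Omega_n$ cover $[N]$, possibly with overlaps, and $\delta_k(A_{\Omega_i})\le1$ for all $i$, then $n\ge\beta_{nk}(A)/4$.
\end{enumerate}
\end{cor}

Thus an upper bound on the submatrices with $nk$ columns produces two-sided local bounds. The partition can also be made to distribute the sparsity of the signal, which is an assumption in \cite{ABL}. Let $\sigma_s(x)_1$ be the $\ell^1$ error of best $s$-term approximation.

\begin{cor}\label{cor:rec}
Let $A$ have $N$ unit columns and put $\Lambda=C\log^C(eN/k)$. Assume $nk\le N$, $k\ge\Lambda$ and $n\ge\Lambda\beta_{nk}(A)$, and let $s=\lfloor nk/\Lambda\rfloor$. There is a random partition into $n$ sets, whose law depends only on $A$, $n$ and $k$, with the following property. For each fixed $x\in\K^N$, with probability at least $1-1/N$, the estimate \eqref{eq:alg} satisfies, for all admissible noise vectors,
\[
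\|\widehat x-x\|_1\le C\sigma_s(x)_1+C\sqrt k\sum_i\eta_i,\qquad
\|\widehat x-x\|_2\le \frac{C\sigma_s(x)_1}{\sqrt k}+C\Big(\sum_i\eta_i^2\Big)^{1/2}.
\]
\end{cor}

Section~\ref{sec:tools} collects the tools and reviews earlier work. Section~\ref{sec:split} splits the rows of a contraction $F$ so that, for every integer vector $u$, no class receives much more than its share of the large entries of $Fu$. A union bound would cost $\log N$ for each nonzero entry of $u$. Here the cost depends on the size of the entry and not on the dimension. Section~\ref{sec:prip} turns this into the results above by duality. Section~\ref{sec:ex} gives examples that show their limits.

\section{General tools and models}\label{sec:tools}

\subsection{Restricted isometry constants}

A real matrix has the same constants over $\R$ and over $\Cb$, so we construct the partitions over $\Cb$. If $A$ has unit columns and $2\le s\le t$, then
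\begin{equation}\label{eq:growth}
\delta_t(A)\le 2(t/s)\,\delta_s(A).
\end{equation}
To see this, we may assume $t\le N$. Restrict a unit vector supported on a $t$-set to a random $s$-subset of that set. Its expected squared norm is $s/t$. Since $A^*A-I$ has zero diagonal, the quadratic form is multiplied on average by $s(s-1)/(t(t-1))$.

Cutting a vector into blocks of $s$ entries of decreasing modulus gives the familiar implication
\begin{equation}\label{eq:hull}
\|v\|_2\le a,\ \ \|v\|_1\le a\sqrt s\quad\Longrightarrow\quad v\in 2a\cdot\operatorname{conv}\{\text{$s$-sparse unit vectors}\}.
\end{equation}

We use the following recovery theorem \cite[Theorem 6.12]{FR}. If $\delta_{2s}\le1/2$, then basis pursuit with noise level $\eta$ has $\ell^1$ error at most $C(\sigma_s(x)_1+\sqrt s\,\eta)$ and $\ell^2$ error at most $C(\sigma_s(x)_1/\sqrt s+\eta)$.

\subsection{Paving and signing}

The next theorem is needed only for the case $nk>N$.

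\begin{theorem}[\cite{MSS}, \cite{RS}]\label{thm:KS}
Let $r\ge1$ be an integer.
\begin{enumerate}
\item[(a)] A matrix $A$ with unit columns has a partition into $r$ column blocks of norm at most $1+\|A\|/\sqrt r$.
\item[(b)] For a Hermitian matrix $H$ with zero diagonal, the indices have a partition into $r$ sets whose principal submatrices have norm at most $C\|H\|/\sqrt r$.
\end{enumerate}
\end{theorem}

Our signs come from a lemma of Karingula and Lovett \cite{KL}, which is an elementary form of a theorem of Guo, Fang and Lu \cite{GFL}. We include its proof. For a finitely supported probability measure $\mu$ on $\R^D$, let $\bar\mu$ be its mean and let
\[
\tau(\mu,v)=\tfrac12\sum_x|\mu(x+v)-\mu(x)|.
\]

\begin{lemma}\label{lem:KL}
If $\tau(\mu,6v_l)\le1/3$ for $l=1,\dots,r$, then there are signs $\eps_l$ such that $\bar\mu+\sum_l\eps_lv_l$ lies in the convex hull of $\operatorname{supp}\mu$.
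\end{lemma}

\begin{proof}
We use induction on $r$, for all $D$ at once. The case $r=0$ is clear. Put $v=3v_r$ and define a probability measure on $\R^D\times\{0,1\}$ by
\[
\mu'(x,0)=\tfrac12\max\{\mu(x+v),\mu(x-v)\},\qquad \mu'(x,1)=\tfrac12\min\{\mu(x+v),\mu(x-v)\}.
\]
Its mean is $(\bar\mu,\theta)$, where $\theta=\frac12(1-\tau(\mu,2v))\ge\frac13$. Sorting a pair of numbers is an $\ell^1$ contraction, so $\tau(\mu',(6v_l,0))\le\frac13$.

By induction, some $z=\bar\mu+\sum_{l<r}\eps_lv_l$ is such that $(z,\theta)$ is a convex combination of points $(x,b)\in\operatorname{supp}\mu'$. If $b=0$, one of the points $x\pm v$ lies in $\operatorname{supp}\mu$. If $b=1$, both do. Hence $z+av\in\operatorname{conv}\operatorname{supp}\mu$ for all $a$ in a closed subinterval of $[-1,1]$ of length $2\theta\ge\frac23$. This interval contains $\frac13$ or $-\frac13$.
\end{proof}

\subsection{Earlier work}

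Marcus, Spielman and Srivastava \cite{MSS} proved the paving theorem, and the orders in its various forms were sharpened in \cite{BCMS,RS}. Polynomial-time algorithms are now known \cite{EJ,Ka}. Akbas and Sra \cite{AS} obtained Kadison--Singer partitions from small-ball inequalities that build on \cite{GFL}. These partition theorems concern the operator norm. As the second example above shows, they do not apply to overcomplete blocks.

Random paving works for matrices with small entries \cite{Tr}. The statistical restricted isometry property \cite{BMW} controls most supports of an incoherent matrix, whereas we need all small supports within each block. Bodmann, Cahill and Casazza \cite{BCC} go in the opposite direction and build fusion frames from a matrix that already is a restricted isometry. The multi-sensor guarantees of \cite{BR,CA} decode all channels jointly, and use random masks or random sensors. We are not aware of an earlier paving theorem for the restricted isometry constants of a general matrix.

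Besides Lemma~\ref{lem:KL}, the proof borrows four known devices. They are Maurey's random sparsification, hashing with random signs \cite{CCF}, nearest-point projection as a tool in discrepancy theory \cite{Ro}, and the construction of dense models by separation \cite{Go}.

\section{A splitting that does not depend on the dimension}\label{sec:split}

From now on $L$ is an integer larger than a suitable absolute constant, and $M=L^3$. Let $\G$ denote the Gaussian integers. Put
\[
\phi(y)=\min\{1,|y|\}^L,\qquad \ell(0)=0,\qquad \ell(z)=L\log_2(2+|z|)\quad(z\in\G\setminus\{0\}).
\]
Scalar functions act on vectors entry by entry.

\begin{prop}\label{prop:split}
Let $F\in\Cb^{N\times N'}$ satisfy $\|F\|\le1$, and let $p=2^{-r}$ for an integer $0\le r\le L$. Then $[N]$ has a partition into $1/p$ classes such that, for every class $\Omega$ and every $u\in\G^{N'}$,
\[
\#\{l\in\Omega:|(Fu)_l|\ge1\}\le 6p\,\|\phi(2Fu)\|_1+3\sum_j\ell(u_j)^{31}.
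\]
\end{prop}

The proof uses the functions
\[
\chi(y)=\min\{1,(2|y|-1)_+\},\qquad \psi_q(y)=\sum_{r\ge0}2^{-rq}\chi(2^ry).
\]
We have $\chi\le\psi_q$, and $\psi_q(y)\ge2^{-rq}$ whenever $|y|\ge2^{-r}$. Summing geometric series gives
\begin{equation}\label{eq:psi}
\psi_L(y)\le2\phi(2y),\qquad \sum_{r\ge0}2^{-rL}\psi_{L+1}(2^ry)\le2\psi_L(y).
\end{equation}

\subsection{A covering estimate}

In this subsection $F$ has $D$ rows and $\|F\|\le1$. Its $j$th column has squared norm at most $2^{d_j}$, where the $d_j$ are given integers of either sign. Define
\begin{equation}\label{eq:ET}
E=D+\sum_j2^{d_j-|d_j|/2},\qquad
T(u)=\|\psi_{L+1}(Fu)\|_1+\sum_j\frac{\ell(u_j)^{31}}{1+d_j^2}.
\end{equation}

\begin{lemma}\label{lem:cover}
Let $\mathcal B\subset\R^D$ be the set of finite sums $b=\sum_tc_t\chi(Fu_t)$ with $u_t\in\G^{N'}$, $c_t\ge0$ and $\sum_tc_tT(u_t)\le M^2D$. Then $\mathcal B$ is covered by at most $e^{E/M}$ closed $\ell^\infty$ balls of radius $1$.
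\end{lemma}

The vectors $u_t$ cannot be recorded one by one, because saying which entries belong together is too expensive. We record signed sums of them instead, and recover $b$ from these sums.

\begin{proof}
\emph{Step 1: prices and thinning.} Consider a nonzero entry $z\in\G$ in a column with $d_j=d$. Its \emph{level} is
\[
i=2L+\lceil\log_2(|z|+|d|)\rceil .
\]
Its \emph{price} is $d^{-2}$ if $d\ge44Li$, and $Li+|d|$ otherwise. An entry of level $i$ has modulus at most $2^i$ and price at least $4^{-i}$.

Call the entry \emph{faint} if $d\le-40\ell(z)$. If it is not faint, then either its price is $d^{-2}$, or both $|d|$ and the price are at most $C\ell(z)^2$. In both cases the price is at most $C\ell(z)^6/(1+d^2)$.

From $u$ we form a random vector $u'$. Each faint entry $z$ is replaced independently by $qz$ with probability $1/q$ and by $0$ otherwise, where $q=2^{\lfloor|d|/2\rfloor}$. The expected price of the new entry is at most $Cd^22^{-|d|/2}$. Its contribution to $\E\|F(u-u')\|_2^2$ is at most
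\[
|z|^2q\,2^{d}\le|z|^22^{-|d|/2}\le2^{-8L}2^{-|d|/4}.
\]
Let the price of a vector be the sum of the prices of its entries. Since $CM^8\ell(z)^6\le\ell(z)^{31}$, we obtain
\begin{equation}\label{eq:thin}
\E\operatorname{price}(u')\le M^{-8}T(u),\qquad \E\|F(u-u')\|_2^2\le2^{-8L}M^{-8}T(u).
\end{equation}

\emph{Step 2: a finite list.} Let $b\in\mathcal B$, and note that $\|b\|_1\le M^2D$. After splitting terms we may assume $c_t\le M^{-4}$. Keep each term independently with probability $M^4c_t$, and thin the vectors that are kept. From now on $t$ runs over the kept terms. Put $\bar b=M^{-4}\sum_t\chi(Fu_t)$.

The entry $\bar b_l$ has mean $b_l$ and variance at most $M^{-4}b_l$. Also $\E\sum_tT(u_t)\le M^6D$. By \eqref{eq:thin} and Markov's inequality, we can fix an outcome with
\begin{equation}\label{eq:list}
\begin{aligned}
\|b-\bar b\|_2^2&\le5D/M^2,&\qquad \sum_t\|\psi_{L+1}(Fu_t)\|_1&\le5M^6D,\\
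\sum_t\operatorname{price}(u_t')&\le5D/M^2,& \sum_t\|F(u_t-u_t')\|_2^2&\le5\cdot2^{-8L}D/M^2.
\end{aligned}
\end{equation}
Write $u_t'=\sum_{i\ge2L}u_{t,i}$, where $u_{t,i}$ holds the entries of level $i$. The whole list has at most $4^iD$ such entries, so
\begin{equation}\label{eq:energy}
\sum_t\|Fu_{t,i}\|_2^2\le2^{4i}D .
\end{equation}

\emph{Step 3: the sketch.} Give each $t$ a uniform sign $\eps_t$ and a uniform label $\omega_t\in[0,1)$, all independent. A \emph{node} of level $i\ge2L$ is a dyadic subinterval $J$ of $[0,1)$ of length $2^{-21Li}$. We say that $J$ contains $t$ if $\omega_t\in J$. The \emph{sketch} is the array of vectors
\[
Z_J=\sum_{t:\ \omega_t\in J}\eps_tu_{t,i}\qquad(J\text{ a node of level }i).
\]

We count the possible sketches with a standard inequality. The number of tuples $(z_a)$ with $\sum_a\lambda_a(z_a)\le R$ is at most
\begin{equation}\label{eq:kraft}
e^R\prod_a\sum_ze^{-\lambda_a(z)}.
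\end{equation}
For the $j$th entry of $Z_J$ at level $i$, take
\[
\lambda(z)=8^{-i}|z|\ \text{ if }d_j\ge44Li,\qquad \lambda(z)=16(Li+|d_j|)\lceil2^{-i}|z|\rceil\ \text{ otherwise}.
\]
Both functions are subadditive. On an entry of level $i$ they are at most $16$ times its price. Hence $R=80D/M^2$ is admissible for all signs and labels.

The $2^{21Li}$ nodes of level $i$ and the column $j$ contribute $2^{21Li}\log\sum_{z\in\G}e^{-\lambda(z)}$ to the logarithm of the product. In the first case this is at most $Ci\,2^{21Li}\le Ci\,2^{-Li}2^{d_j/2}$. In the second case it is at most
\[
C\,2^{21Li}4^ie^{-16(Li+|d_j|)}\le C\,2^{-Li}2^{-3|d_j|/2}.
\]
Summing over $i$ and $j$, we find at most $\exp(CE/M^2)$ sketches.

\emph{Step 4: decoding one row.} For a row $l$ write
\[
y_t=(Fu_t)_l,\quad e_t=(F(u_t-u_t'))_l,\quad y_{t,i}=(Fu_{t,i})_l,\quad Y_{t,i}=\sum_{i'\ge i}y_{t,i'}.
\]
Thus $Y_{t,2L}=y_t-e_t$. Call the row \emph{regular} if $|b_l-\bar b_l|\le\frac12$ and
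\[
\sum_t\psi_{L+1}(y_t)\le M^8,\qquad\sum_t|e_t|^2\le2^{-8L},\qquad\sum_t|y_{t,i}|^2\le2^{5i}\ \text{ for all }i.
\]
By \eqref{eq:list} and \eqref{eq:energy}, all but $31D/M^2$ rows are regular. Fix a regular row.

Call $t$ \emph{active at level $i$} if $|y_{t,i}|+|Y_{t,i+1}|>2^{-8i}$. We have $Y_{t,i+1}=y_t-e_t-\sum_{i'\le i}y_{t,i'}$. So for an active $t$, one of $y_t$, $e_t$ and $y_{t,i'}$ with $i'\le i$ has modulus above $2^{-9i}$. The number of active indices is therefore at most
\[
M^82^{9i(L+1)}+2^{18i}(1+2^{5i+1})\le2^{10Li}.
\]

For a node $J$ of level $i$, let $\zeta_J$ be the sum of $\eps_ty_{t,i}$ over the indices in $J$ that are not active at level $i$. Then
\[
\sum_{J\text{ of level }i}\E|\zeta_J|^4\le2^{-16i}2^{5i}+3\cdot2^{10i}2^{-21Li}\le2\cdot2^{-11i}.
\]
Hence each of the following statements fails with probability at most $2^{-i}$.
\begin{enumerate}
\item[(i)] No node of level $i$ contains two indices that are active at level $i$.
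\item[(ii)] $|\zeta_J|\le\frac184^{-i}$ for every node of level $i$.
\end{enumerate}
Fix signs and labels for which (i) and (ii) hold at all levels on all but $D/M^2$ regular rows. Call the rows on which they hold \emph{good}.

Define numbers $V_J$ by downward recursion on the level. Above the last level where the sketch is nonzero, $V_J=0$. For $J$ of level $i$, call a node $J'\subset J$ of level $i+1$ a \emph{child}, and say that it \emph{survives} if $|V_{J'}|>4^{-i-1}$. Set
\[
V_J=(FZ_J)_l+\sum_{\text{surviving children }J'}V_{J'}.
\]
These numbers depend only on $F$, $l$ and the sketch.

On a good row, put $U_J=\eps_tY_{t,i}$ if $J$ contains an index $t$ active at its level $i$, and $U_J=0$ otherwise. We claim that
\begin{equation}\label{eq:decode}
|V_J-U_J|\le\tfrac34\,4^{-i}.
\end{equation}
This is clear for large $i$. Assume it at level $i+1$. A surviving child has $|U_{J'}|>4^{-i-2}\ge2^{-8i}$. Hence $U_{J'}=\eps_tY_{t,i+1}$ for an index $t$ that is also active at level $i$.

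If $J$ contains no active index, then no child survives and $V_J=\zeta_J$, so \eqref{eq:decode} follows from (ii). Otherwise $J$ contains exactly one active index $t$, and $(FZ_J)_l=\eps_ty_{t,i}+\zeta_J$. Only the child $J'$ that contains $t$ can survive. If it survives, then $|V_{J'}-\eps_tY_{t,i+1}|\le\frac344^{-i-1}$. If it does not, then $|Y_{t,i+1}|\le\frac744^{-i-1}$. The last bound follows from the induction hypothesis when $t$ is active at level $i+1$, and from the definition of activity when it is not. In all cases $|V_J-U_J|\le(\frac18+\frac7{16})4^{-i}$, which proves \eqref{eq:decode}.

Now put $\widehat b_l=M^{-4}\sum_J\chi(V_J)$, the sum being over the nodes of level $2L$. On a good row at most $M^84^{L+1}$ indices have $|y_t|\ge\frac14$. Each of them is active at level $2L$, they lie in distinct nodes, and these nodes satisfy $|V_J-\eps_ty_t|\le2\cdot4^{-2L}$. All other indices have $\chi(y_t)=0$, and all other nodes have $\chi(V_J)=0$. Since $\chi$ is $2$-Lipschitz, $|\widehat b_l-\bar b_l|\le16M^44^{-L}\le\frac12$. Thus $|\widehat b_l-b_l|\le1$.

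\emph{Step 5: the other rows.} At most $32D/M^2$ rows are not good. Record these rows and the integers $\lfloor b_l\rfloor$ on them. In \eqref{eq:kraft}, give weight $0$ to an unrecorded row and weight $6\log M+z/M^4$ to a recorded value $z\ge0$. The total weight is at most $CDM^{-2}\log M$, and each factor of the product is at most $1+2M^{-2}$.

The sketch and this record determine $b$ to within $1$ in $\ell^\infty$. Together they take at most $\exp(CEM^{-2}\log M)\le e^{E/M}$ values.
\end{proof}

\begin{lemma}\label{lem:inv}
There is a probability measure $\mu$ on $\mathbb Z^D\cap[-M,M]^D$ with $\sum_l\tau(\mu,e_l)^2\le6E/M$, such that $|\langle x,\chi(Fu)\rangle|\le7T(u)$ for all $x\in\operatorname{supp}\mu$ and $u\in\G^{N'}$. Here the $e_l$ are the coordinate vectors.
\end{lemma}

\begin{proof}
Let $K$ be the set of $x\in\R^D$ with $|\langle x,\chi(Fu)\rangle|\le T(u)$ for all $u$. It is closed, convex and symmetric, and it contains $[-1,1]^D$. For $g\in[M]^D$, let $\pi(g)$ be the nearest point of $K$, and let $b(g)=g-\pi(g)$. For all $x\in K$,
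\[
\langle b(g),x\rangle\le\langle b(g),\pi(g)\rangle\le\|g\|_2^2\le M^2D.
\]
By the bipolar theorem, $b(g)$ lies in the closure of $\mathcal B-\mathcal B$.

By Lemma~\ref{lem:cover} there is a set $X\subset[M]^D$ with $|X|\ge e^{-2E/M}M^D$ on which $b(g)$ stays in one $\ell^\infty$ ball of radius $2$. It follows that $X-X\subset6K$. Fix $g_0\in X$. Let $g$ be uniform on $X$, and let $\xi$ be independent and uniform on $\{0,1\}^D$. Let $\mu$ be the law of $x=g-g_0+\xi\in7K$.

The vector $x$ takes at most $(M+1)^D$ values, and the $\xi_l$ are independent. The mutual informations therefore satisfy
\[
\sum_lI(x;\xi_l)\le I(x;\xi)\le D\log(M+1)-\log|X|\le3E/M.
\]
The two conditional laws of $x$ given $\xi_l$ differ by a shift by $e_l$. Since $\mu$ is their average, their total variation distance is at least $\tau(\mu,e_l)$. Pinsker's inequality now gives $I(x;\xi_l)\ge\frac12\tau(\mu,e_l)^2$.
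\end{proof}

\subsection{From an average bound to a partition}

Lemma~\ref{lem:inv} controls the shifts on average, while Lemma~\ref{lem:KL} needs each of them. The integers $d_j$ let us apply the former to every weighting of the rows.

\begin{lemma}\label{lem:half}
For every $F$ with $\|F\|\le1$ there is a sign vector $\eps$, indexed by the rows, such that for all $u\in\G^{N'}$,
\[
|\langle\eps,\psi_L(Fu)\rangle|\le\tfrac1L\|\psi_L(Fu)\|_1+2h(u),\qquad\text{where } h(u)=\sum_j\ell(u_j)^{31}.
\]
\end{lemma}

\begin{proof}
Discard the zero columns. Let $\mathcal X$ be the finite set of integer vectors $x$ with $\|x\|_\infty\le M$ and
\begin{equation}\label{eq:X}
|\langle x,\chi(Fu)\rangle|\le7\big(\|\psi_{L+1}(Fu)\|_1+4h(u)\big)\quad\text{for all }u.
\end{equation}

Give the rows weights $w_l$ that are powers of $2$. Put $w_j'=\sum_lw_l|F_{lj}|^2$ and $\nu_j=\lceil\log_2w_j'\rceil$. The rows have norm at most $1$, so $\sum_jw'_j\le\sum_lw_l$. On the set of rows $I_\nu=\{l:w_l=2^\nu\}$, the $j$th column has squared norm at most $2^{\nu_j-\nu}$. Apply Lemma~\ref{lem:inv} to each nonempty $I_\nu$ with $d_j=\nu_j-\nu$, and let $\mu$ be the product of the resulting measures.

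Since $\sum_{d\in\mathbb Z}(1+d^2)^{-1}\le4$, the measure $\mu$ is supported on $\mathcal X$. Since $\sum_{d\in\mathbb Z}2^{-|d|/2}\le6$,
\[
\sum_lw_l\,\tau(\mu,e_l)^2\le\frac6M\Big(\sum_lw_l+6\sum_j2^{\nu_j}\Big)\le\frac{78}M\sum_lw_l .
\]
For arbitrary positive weights, rounding gives the same bound with $156$ in place of $78$. Each map $\mu\mapsto\tau(\mu,e_l)^2$ is convex and continuous. By the minimax theorem, a single measure $\mu$ on $\mathcal X$ satisfies $\tau(\mu,e_l)\le13L^{-3/2}$ for all $l$.

Put $q=\lfloor L^{3/2}/39\rfloor$, so that $\tau(\mu,qe_l)\le\frac13$. Lemma~\ref{lem:KL} gives a sign vector $\eps$ such that both $\bar\mu$ and $\bar\mu+q\eps/6$ satisfy \eqref{eq:X}. For large $L$, subtraction yields
\[
|\langle\eps,\chi(Fu)\rangle|\le\tfrac1{2L}\|\psi_{L+1}(Fu)\|_1+h(u).
\]
Replace $u$ by $2^ru$, multiply by $2^{-rL}$ and sum over $r\ge0$. The lemma follows from \eqref{eq:psi} and $h(2^ru)\le(1+r)^{31}h(u)$.
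\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:split}]
Split the rows according to the signs in Lemma~\ref{lem:half}. On each half, the sum of $\psi_L(Fu)$ is at most $\frac12(1+\frac1L)$ times the total, plus $h(u)$. Repeat inside each half, for $r\le L$ rounds in all. Every final class satisfies
\[
\sum_{l\in\Omega}\psi_L((Fu)_l)\le3p\,\|\psi_L(Fu)\|_1+3h(u).
\]
It remains to use $1_{\{|y|\ge1\}}\le\psi_L(y)\le2\phi(2y)$.
\end{proof}

\section{The partial restricted isometry property for a fixed sensor}\label{sec:prip}

\subsection{Dense models for sparse vectors}\label{ss:dense}

In this subsection $p=2^{-r}$ with $0\le r\le L$, and $k\le N\le2^Lk$. Let $L'=L/(L-1)$. We consider a Hermitian $N\times N$ matrix $H$ with zero diagonal that satisfies two assumptions.
\begin{enumerate}
\item[(H1)] $\|H\|\le2^{L-1}$.
\item[(H2)] $H=H'+H''$ with disjoint supports. The columns of $H'$ have squared norm at most $1/p$, and the entries of $H''$ have modulus at most $k^{-1/2}$.
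\end{enumerate}

Apply Proposition~\ref{prop:split} to $F=[\,2^{-L}H\ \ W\,]$, where $W$ is any matrix with $N$ rows and $\|W\|\le\frac12$. The block $W$ is used only for Corollary~\ref{cor:rec}, and may be zero until then. Let $\Omega$ be one of the classes. Then every $u\in\Cb^N$ satisfies
\begin{equation}\label{eq:count}
\#\{l\in\Omega:|(Hu)_l|\ge2\}\le6p\,\|\phi(4Hu)\|_1+L^C\sum_j\min\{1,4^L|u_j|^2\}\log^{31}(2+|u_j|).
\end{equation}
Indeed, let $w\in\G^N$ be nearest to $2^Lu$. The error $e=Hu-2^{-L}Hw$ has $\|e\|_2^2\le\sum_j\min\{1,4^L|u_j|^2\}$, and at most $\|e\|_2^2$ of its entries have modulus $1$ or more. Moreover $\phi(2^{1-L}Hw)\le\phi(4Hu)+16|e|^2$, and $w_j\ne0$ forces $4^L|u_j|^2\ge\frac14$. So \eqref{eq:count} follows from the proposition applied to $(w,0)$.

Let $B$ be the symmetric matrix with entries $B_{lj}=|H_{lj}|\,1_{\{|H_{lj}|\ge32\}}$. Write $H_{S,j}$ for the $j$th column of $H$ restricted to the rows in $S$.

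\begin{lemma}\label{lem:col}
There is an absolute integer $C_1$ such that, for every $j\in[N]$, fewer than $L^{C_1}$ indices $l\in\Omega$ have $B_{lj}\ne0$. If $S\subset\Omega$ and $|S|\le k$, then $\|H_{S,j}\|_2\le L^C+(B1_S)_j$.
\end{lemma}

\begin{proof}
Let $\lambda$ run over the powers of $2$ in $[32/\sqrt k,32]$. Apply \eqref{eq:count} to $u=2e_j/\lambda$, multiply by $\lambda^2$ and sum.

For any scalar $z$ we have $\sum_\lambda\lambda^2\phi(8z/\lambda)\le C|z|^2$. So the entries of $H'$ contribute at most $C$. Those of $H''$ contribute at most
\[
6N\sum_\lambda\lambda^2\big(8/(\lambda\sqrt k)\big)^L\le C(N/k)4^{-L}\le C.
\]
The last term of \eqref{eq:count} contributes at most $L^C$. Hence
\[
\sum_\lambda\lambda^2\,\#\{l\in\Omega:|H_{lj}|\ge\lambda\}\le L^C .
\]
The term $\lambda=32$ gives the first claim. The whole sum bounds the squared norm of the entries with modulus in $[64/\sqrt k,32)$, up to a factor $4$. The smaller entries in $S$ have squared norm at most $64^2$.
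\end{proof}

The next lemma replaces a bounded sparse vector in $\Omega$ by a vector with much smaller entries, on which $H$ acts in almost the same way. The new vector need not be supported in $\Omega$.

\begin{lemma}\label{lem:dense}
Let $S\subset\Omega$ with $|S|\le t\le k$, and let $|z|\le1_S$. There is $v\in\Cb^N$ with
\[
\|v\|_\infty\le Cp,\qquad\|v\|_{L'}\le Ct^{1/L'},\qquad|H(z-v)|\le L^C(1+B1_S)\ \text{ entrywise}.
\]
\end{lemma}

\begin{proof}
Put $\rho_j=L^2+\|H_{S,j}\|_2$. Let $\kappa(a)=\min\{4^La^2,a\}$ for $0\le a<1$, and $\kappa(a)=\log^{31}(2+a)$ for $a\ge1$. We first show that every $u\in\Cb^N$ satisfies
\begin{equation}\label{eq:count2}
\#\{l\in S:|(Hu)_l|\ge3\}\le6p\,\|\phi(12Hu)\|_1+L^C\sum_j\kappa(\rho_j|u_j|).
\end{equation}

Let $\theta$ be the sum of those numbers $\rho_j|u_j|$ that lie in $(4^{-L},1)$. If $\theta>k$, then \eqref{eq:count2} is trivial, so assume $\theta\le k$. Independently for each $j$ that contributes to $\theta$, let $u'_j=u_j/(\rho_j|u_j|)$ with probability $\rho_j|u_j|$, and $u_j'=0$ otherwise. For the other $j$ let $u_j'=u_j$.

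The entries of $\xi=u'-u$ are independent and centered, with $|\xi_j|\le L^{-2}$ and $\sum_j\rho_j^2\E|\xi_j|^2\le\theta$. Therefore
\[
\E\|(H\xi)_S\|_2^2\le\theta,\qquad p\,\E\|H'\xi\|_2^2\le\theta .
\]
For $H''$ we use Rosenthal's inequality \cite{JSZ}: independent centered variables satisfy
\[
\E\Big|\sum_jX_j\Big|^L\le(CL)^L\Big[\Big(\sum_j\E|X_j|^2\Big)^{L/2}+\sum_j\E|X_j|^L\Big].
\]
For $X_j=H''_{lj}\xi_j$ we have $|X_j|\le L^{-2}$ and $\sum_j\E|X_j|^2\le L^{-4}\theta/k$. It follows that
\[
\E\|\phi(12H''\xi)\|_1\le2N(C/L)^L\theta/k\le\theta .
\]
Finally,
\[
\phi(4Hu')\le\phi(12Hu)+144|H'\xi|^2+\phi(12H''\xi).
\]
The left side of \eqref{eq:count2} is at most $\|(H\xi)_S\|_2^2$ plus the left side of \eqref{eq:count} for $u'$. Applying \eqref{eq:count} and taking expectations proves \eqref{eq:count2}.

Next write $Hu=y_1+y_2$ in any way, and put $\lambda_0=24t^{-1/L}\|y_2\|_L$. Apply \eqref{eq:count2} to $u/\lambda$ and integrate over $\lambda>\lambda_0$. For $\lambda\le\lambda_0$, bound the count by $t$. We have
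\[
\phi(12Hu/\lambda)\le\phi(24y_1/\lambda)+|24y_2/\lambda|^L,\qquad\int_0^\infty\kappa(a/\lambda)\,d\lambda\le CLa .
\]
The result is
\[
|\langle Hz,u\rangle|\le\sum_{l\in S}|(Hu)_l|\le Cp\|y_1\|_1+Ct^{1/L'}\|y_2\|_L+L^C\sum_j\rho_j|u_j|.
\]

The infimum of the first two terms over all decompositions is the support function, evaluated at $Hu$, of
\[
\mathcal V=\{v:\|v\|_\infty\le Cp,\ \|v\|_{L'}\le Ct^{1/L'}\}.
\]
The last term is the support function at $u$ of $\mathcal Q=\{y:|y_j|\le L^C\rho_j\text{ for all }j\}$. By separation, $Hz\in H\mathcal V+\mathcal Q$. Lemma~\ref{lem:col} bounds the $\rho_j$.
\end{proof}

\begin{prop}\label{prop:model}
Each class $\Omega$ splits into at most $L^{C_1}$ subclasses with the following property. For every $k$-sparse unit vector $x$ supported in a subclass, there is $v\in\Cb^N$ with
\[
\|v\|_2\le C\sqrt p,\qquad\|v\|_1\le C\sqrt k,\qquad|\langle H(x-v),x-v\rangle|\le L^C .
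\]
\end{prop}

\begin{proof}
By Lemma~\ref{lem:col} and greedy coloring, we can choose the subclasses so that $B_{lj}=0$ whenever $l$ and $j$ lie in the same one.

Order the nonzero entries of $x$ by decreasing modulus. Let $S_b$ hold those with rank in $[2^b,2^{b+1})$, so that $|S_b|\le2^b\le k$ when $S_b$ is nonempty. Let $x_b$ be the restriction of $x$ to $S_b$, and let $\alpha_b=\|x_b\|_\infty$. Then $\sum_b2^b\alpha_b^2\le3$. For $a\le b$ put
\[
\gamma_{ab}=\alpha_a2^{a/L'}\,\alpha_b2^{b/L}=(2^{a/2}\alpha_a)(2^{b/2}\alpha_b)\,2^{-(b-a)(1/2-1/L)}.
\]
The geometric decay gives $\sum_{a\le b}\gamma_{ab}\le C$.

Apply Lemma~\ref{lem:dense} to $x_b/\alpha_b$ with $t=2^b$, and multiply the result by $\alpha_b$ to get $v_b$. Interpolation between $\ell^{L'}$ and $\ell^\infty$, together with $p\ge2^{-L}$, gives
\[
\|v_b\|_{L'}\le C\alpha_b2^{b/L'},\qquad\|v_b\|_L\le Cp\,\alpha_b2^{b/L}.
\]
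Let $v=\sum_bv_b$ and $\bar v=\sum_b|v_b|$. By H\"older's inequality,
\[
\|\bar v\|_2^2\le Cp\sum_{a\le b}\gamma_{ab}\le Cp,\qquad
\|\bar v\|_1\le CN^{1/L}\sum_b\alpha_b2^{b/L'}\le C(N/k)^{1/L}\sqrt k\le C\sqrt k .
\]

It remains to bound the quadratic form. Put $z_b=x_b-v_b$. Then $\|z_b\|_{L'}\le C\alpha_b2^{b/L'}$ and $\|z_b\|_2\le C\alpha_b2^{b/2}$. Truncating the entries of $Hz_b$, we can write $Hz_b=g_b+r_b$ with
\[
|g_b|\le\min\{L^C\alpha_b,|Hz_b|\},\qquad|r_b|\le L^C\alpha_bB1_{S_b}.
\]
By (H1), $\|g_b\|_2\le C2^L\alpha_b2^{b/2}$. Hence
\[
\|g_b\|_L\le\|g_b\|_\infty^{1-2/L}\|g_b\|_2^{2/L}\le L^C\alpha_b2^{b/L},
\]
and so $\sum_{a\le b}|\langle g_b,z_a\rangle|\le L^C\sum_{a\le b}\gamma_{ab}\le L^C$.

The vectors $r_b$ vanish on the subclass that supports $x$. With $\bar x=\sum_b\alpha_b1_{S_b}$, this gives
\[
\sum_{a\le b}|\langle r_b,z_a\rangle|\le L^C\langle B\bar x,\bar v\rangle .
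\]
Each row of $B$ has fewer than $L^{C_1}$ nonzero entries in $\Omega$. By (H2), each column of $B$ has squared norm at most $1/p$. The Cauchy--Schwarz inequality gives $\|B\bar x\|_2^2\le L^{C_1}\|\bar x\|_2^2/p$. Since $\|\bar v\|_2\le C\sqrt p$, the last display is at most $L^C$.

The proposition now follows from $|\langle H(x-v),x-v\rangle|\le2\sum_{a\le b}|\langle Hz_b,z_a\rangle|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{ss:proof}

Let $s=nk$ and $H_0=A^*A-I$. We may assume $k\ge2$ and $\Delta>0$, since otherwise $\delta_k(A)=0$. The proof uses only $\delta_s(A)\le\Delta\le n$.

\emph{The case $s>N$.} Here $\|H_0\|\le\Delta$. If $\Delta\le1$, use Theorem~\ref{thm:KS}(b). If $\Delta>1$, use part (a) with $r=\lfloor\Delta\rfloor$ to get blocks of squared norm at most $8$. Then split each of them into $\lfloor n/r\rfloor\ge n/(2\Delta)$ sets by part (b).

\emph{The case $s\le N$.} Choose an admissible $L$ with $\log_2(N/k)\le L\le C\log(eN/k)$. If $n<L^{C_1}$, then \eqref{eq:main} holds for every partition, because $\Delta\le\sqrt n\min\{\Delta,\sqrt\Delta\}$. Otherwise let $1/p$ be the largest power of $2$ with $L^{C_1}/p\le n$. Then
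\[
2^{-L}\le1/n\le p\le2L^{C_1}/n.
\]
Put
\[
\rho=4\min\{\Delta,\sqrt\Delta\},\qquad\sigma=\rho\sqrt p,\qquad H=H_0/\sigma .
\]

By \eqref{eq:growth}, $\|H\|\le2(N/s)\Delta/\sigma\le N/(2k)$, which gives (H1). Any $s$ entries of a column of $H_0$ have norm at most $\delta_{s+1}(A)\le4\Delta$. They also have norm at most $\sqrt{\beta_s(A)}\le\sqrt{1+\Delta}$, because the columns of $A$ are unit vectors. So their norm is at most $\rho$. Let $H'$ keep the $s$ largest entries in each column of $H$. The other entries have modulus at most $(ps)^{-1/2}\le k^{-1/2}$, which gives (H2).

Proposition~\ref{prop:model} now provides a partition into at most $n$ sets. Let $x$ be a $k$-sparse unit vector supported in one of them. Let $v$ be the vector given by the proposition, and put $z=x-v$. Then $|\langle H_0z,z\rangle|\le L^C\sigma$. Since $k\le ps$, \eqref{eq:hull} shows that $v$ is $C\sqrt p$ times a convex combination of $s$-sparse unit vectors.

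If $\Delta\le1$, we use $\delta_{2s}(A)\le4\Delta$ to obtain
\[
|\langle H_0x,x\rangle|\le|\langle H_0z,z\rangle|+2|\langle H_0x,v\rangle|+|\langle H_0v,v\rangle|\le L^C\sigma+C\sqrt p\,\Delta\le L^C\sigma .
\]

If $\Delta>1$, then $\|Av\|_2\le C\sqrt{p(1+\Delta)}\le C\sigma$ and $\big|\|z\|_2^2-1\big|\le C\sigma$. Hence $\big|\|Az\|_2^2-1\big|\le L^C\sigma$, and so $\big|\|Ax\|_2-1\big|\le L^C\sigma$. Because $\Delta\le n$, we have $\sigma\le L^C$. Squaring gives $|\langle H_0x,x\rangle|\le L^C\sigma$ again.

Since $\sigma\le L^C\min\{\Delta,\sqrt\Delta\}/\sqrt n$, this proves \eqref{eq:main}. \qed

\subsection{Characterization and recovery}

\begin{proof}[Proof of Corollary~\ref{cor:prip}]
For unit columns, $\delta_{nk}(A)\le\beta_{nk}(A)$. So (a) follows from Theorem~\ref{thm:main}.

For (b), let $|S|\le nk$. Assign each element of $S$ to one set $\Omega_i$ that contains it, and cut the resulting groups into pieces of size at most $k$. This can be done with at most $2n$ pieces $S'$. Each has $\|A_{S'}\|^2\le2$, so $\|A_SA_S^*\|\le\sum_{S'}\|A_{S'}A_{S'}^*\|\le4n$.
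\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rec}]
Say that a partition \emph{balances} $S$ if $|S\cap\Omega_i|\le k/2$ for all $i$. Take any list of $N^3$ sets of size $s$. Let $W$ be $N^{-3}$ times the matrix of their indicator vectors, so that $\|W\|\le1/N\le\frac12$.

Run the argument of Section~\ref{ss:proof} with this $W$ and with $\Delta=\beta_{nk}(A)$. For a large enough constant in $\Lambda$, we have $n\ge L^{C_1}$, and the partition satisfies $\delta_k(A_{\Omega_i})\le\frac12$. For a set $S$ in the list, apply Proposition~\ref{prop:split} to the vector with the single entry $N^3$ in the column of $S$. Since $\log_2N\le L+\log_2k$ and $k\ge\Lambda$,
\[
|S\cap\Omega_i|\le6ps+3\ell(N^3)^{31}\le L^Ck/\Lambda+L^C\sqrt k\le k/2 .
\]
So the partition balances the whole list.

Now draw the list independently from an arbitrary distribution on $s$-sets. Consider a partition that fails to balance a random set with probability above $1/N$. It balances the whole list with probability at most $e^{-N^2}$, and there are only $n^N<e^{N^2}$ partitions. Hence some partition with $\delta_k(A_{\Omega_i})\le\frac12$ fails with probability at most $1/N$. By the minimax theorem, one distribution on such partitions balances each fixed $s$-set with probability at least $1-1/N$.

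If the support of a best $s$-term approximation of $x$ is balanced, then
\[
\sum_i\sigma_{\lfloor k/2\rfloor}(P_ix)_1\le\sigma_s(x)_1 .
\]
Apply the recovery theorem of Section~\ref{sec:tools} to each block and add the errors, which have disjoint supports.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Paving of operators}

The range $nk\le N$, in which Theorem~\ref{thm:KS} was not used, already implies Anderson's paving statement. Let $H$ be a Hermitian $N\times N$ contraction with zero diagonal, and take $A$ with $A^*A=I+H$. For $n\le N$, apply Theorem~\ref{thm:main} with $k=\lfloor N/n\rfloor$, and cut the classes into pieces of size at most $k$. This paves $H$ with at most $3n$ blocks of norm at most $C\log^C(en)/\sqrt n$.

\subsection{A low-pass sensor}

Let $A$ have entries $m^{-1/2}e^{2\pi\mathrm irj/N}$ for $0\le r<m$ and $0\le j<N$. The columns with $j\le N/(6m)$ have inner product of modulus at least $\frac12$ with the first column. Hence $\beta_s(A)\ge\frac14\min\{s,N/(6m)\}$.

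By Corollary~\ref{cor:prip}(b), the P-RIP of any order $k>16$ on coordinate subspaces requires $nm\ge N/96$. For this sensor, no such fusion frame compresses by more than a constant factor.

\subsection{The logarithm cannot be removed}

\begin{prop}
For every $n\ge3$ there is a matrix $A$ with $N\le\exp(Cn^4)$ unit columns such that, with $k=n$, we have $0<\delta_{nk}(A)\le1$, and every partition into $n$ sets satisfies
\[
\max_i\delta_k(A_{\Omega_i})\ge\tfrac12\,\delta_{nk}(A).
\]
\end{prop}

\begin{proof}
By Erd\H os and Lov\'asz \cite{EL}, there is an $n$-uniform hypergraph on $N\le\exp(Cn^3\log n)$ vertices that has no cycle of length at most $n^2$, and in which every $n$-coloring has a monochromatic edge. Join two vertices when they lie in a common edge, and let $\Gamma$ be the adjacency matrix of this graph. Choose $A$ with $A^*A=I+\Gamma/N$. A monochromatic edge gives $\max_i\delta_k(A_{\Omega_i})\ge(n-1)/N$.

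If $|S|\le n^2$, the traces of the edges on $S$ form a hyperforest. Root its components. Each trace then has one vertex nearest to the root. Removing that vertex from each trace leaves disjoint cliques of size at most $n-1$, whose adjacency matrix has norm at most $n-2$. The remaining graph edges form a forest with fewer than $n^2$ edges, whose adjacency matrix has norm at most $n$. Hence $\delta_{nk}(A)\le(2n-2)/N$.
\end{proof}

For these matrices the factor in front of $\min\{\Delta,\sqrt\Delta\}/\sqrt n$ in \eqref{eq:main} must be at least $\sqrt n/2\ge C^{-1}\log^{1/8}N$.

\section{Conclusion}

For a sensor with unit columns, the P-RIP of order $k$ on $n$ coordinate subspaces is governed by the largest norm of a submatrix with $nk$ columns. The necessary condition and the sufficient condition differ, at fixed accuracy, by a power of $\log(eN/k)$.

Three questions remain. The exponent of the logarithm that we obtain is large, and we have not tried to reduce it. Our lower bound has small $\Delta$, so it does not decide whether a logarithm is needed in Corollary~\ref{cor:prip}(a) for a fixed $\delta$. Finally, the proof gives no efficient way to find the partition.

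\begin{thebibliography}{99}
\bibitem{ABL} R. Aceska, J.-L. Bouchot and S. Li, \emph{Local sparsity and recovery of fusion frame structured signals}, arXiv:1604.00424.
\bibitem{AS} E. Akbas and S. Sra, \emph{Boolean small-ball inequalities for discrepancy theory}, arXiv:2609.20785.
\bibitem{BR} S. Bahmani and J. Romberg, \emph{Compressive deconvolution in random mask imaging}, arXiv:1412.7890.
\bibitem{BMW} A. Barg, A. Mazumdar and R. Wang, \emph{Restricted isometry property of random subdictionaries}, arXiv:1506.06345.
\bibitem{BCC} B. Bodmann, J. Cahill and P. G. Casazza, \emph{Fusion frames and the restricted isometry property}, arXiv:1112.0158.
\bibitem{BCMS} M. Bownik, P. G. Casazza, A. W. Marcus and D. Speegle, \emph{Improved bounds in Weaver and Feichtinger conjectures}, arXiv:1508.07353.
\bibitem{CCF} M. Charikar, K. Chen and M. Farach-Colton, \emph{Finding frequent items in data streams}, Theoret. Comput. Sci. 312 (2004).
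\bibitem{CA} I. Y. Chun and B. Adcock, \emph{Uniform recovery from subgaussian multi-sensor measurements}, arXiv:1610.05758.
\bibitem{EL} P. Erd\H os and L. Lov\'asz, \emph{Problems and results on 3-chromatic hypergraphs and some related questions}, in Infinite and Finite Sets, North-Holland, 1975.
\bibitem{EJ} E. Ezeunala and H. Jiang, \emph{Kadison--Singer in deterministic polynomial time}, arXiv:2609.17266.
\bibitem{FR} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}, Birkh\"auser, 2013.
\bibitem{Go} W. T. Gowers, \emph{Decompositions, approximate structure, transference, and the Hahn--Banach theorem}, Bull. London Math. Soc. 42 (2010).
\bibitem{GFL} S. Guo, E. X. Fang and J. Lu, \emph{Vector balancing via directional total variation}, preprint, 2026.
\bibitem{JSZ} W. B. Johnson, G. Schechtman and J. Zinn, \emph{Best constants in moment inequalities for linear combinations of independent and exchangeable random variables}, Ann. Probab. 13 (1985).
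\bibitem{KL} S. R. Karingula and S. Lovett, \emph{An elementary proof of the Koml\'os conjecture}, preprint, 2026.
\bibitem{Ka} T. Kathuria, \emph{A walk from free probability to matrix discrepancy II: Weaver's problem and the Kadison--Singer conjecture}, arXiv:2609.18913.
\bibitem{MSS} A. W. Marcus, D. A. Spielman and N. Srivastava, \emph{Interlacing families II: mixed characteristic polynomials and the Kadison--Singer problem}, Ann. of Math. 182 (2015).
\bibitem{RS} M. Ravichandran and N. Srivastava, \emph{Asymptotically optimal multi-paving}, arXiv:1706.03737.
\bibitem{Ro} T. Rothvoss, \emph{Constructive discrepancy minimization for convex sets}, SIAM J. Comput. 46 (2017).
\bibitem{Tr} J. A. Tropp, \emph{The random paving property for uniformly bounded matrices}, arXiv:math/0612070.
\end{thebibliography}

\end{document}
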